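\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\osc}{\operatorname{osc}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A quartic barrier for local energy arguments]{A quartic barrier for local energy arguments in the Hegselmann-Krause model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{91D30, 93D30, 39A60}
\keywords{Hegselmann-Krause model, local energy, freezing time}

\begin{abstract}
The $O(n^4)$ bound on the freezing time of the $n$-agent Hegselmann-Krause model comes from dividing the oscillation of an energy by its least decrement in a step without merges. We show that in dimension $d\geq 2$ this quotient is $\Omega(n^4/r)$ for every energy that has interaction range $r$, is invariant under isometries, and is non-increasing for every number of agents. Thus no such energy of bounded range can lower the exponent $4$. On the line, the best exponent for these energies is $3$.
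\end{abstract}
\maketitle

\section{Introduction}

In the Hegselmann-Krause model \cite{K97,HK02}, or HK-model, $n$ agents hold opinions $\x_t(1),\dots,\x_t(n)\in\mathbb{R}^d$. These evolve by $\x_{t+1}=H\x_t$, where
\begin{equation}
(H\x)(i)=\frac{1}{|\mathcal{N}(i)|}\sum_{j\in\mathcal{N}(i)}\x(j),\qquad \mathcal{N}(i)=\{j:\|\x(i)-\x(j)\|_2\leq 1\}.
\end{equation}
Every trajectory is eventually constant. We write $T_d(n)$ for the largest number of steps that this can take, the maximal \emph{freezing time}.

On the line, $T_1(n)=O(n^3)$ \cite{BBCN13,MT12}. In general dimension, the first polynomial bound \cite{BBCN13} was lowered to $O(n^8)$ in \cite{EB15} and to $O(n^4)$ by Martinsson \cite{M16}. All three proofs use the energy
\[
\mathcal{E}(\x)=\sum_{i,j}\min\{\|\x(i)-\x(j)\|_2^2,1\},
\]
see \cite{RMF08}. Call a time $t$ \emph{regular} if $\x_{t+1}\neq\x_t$ and no two distinct opinions merge in this step. All but at most $n-1$ of the times before freezing are regular. Martinsson proved that $\mathcal{E}$, which lies in $[0,n^2]$, drops by $\Omega(n^{-2})$ at each regular time.

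As for lower bounds, the dumbbell of Wedin and Hegarty \cite{WH15} gives $T_1(n)=\Omega(n^2)$. Ye and Goel \cite{YG26} recently raised this to $\Omega(n^3)$, and conjectured that the order is $n^3$ in higher dimensions as well. Martinsson remarked that the decrement $n^{-2}$ is sharp for $\mathcal{E}$. This leaves the possibility that another energy does better. Our aim is to rule this out for energies built from local interactions.

Let $r\geq1$. A \emph{local energy of range $r$} is a real function $\Phi$, defined on configurations of any finite number of agents, with two properties.
\begin{enumerate}
\item[(E1)] $\Phi(\x)=\sum_{S}\varphi(\x|_S)$, the sum being over all sets $S$ of agents. Here $\varphi$ is an isometry invariant function of finite multisets of opinions which vanishes on those of diameter greater than $r$.
\item[(E2)] $\Phi(H\x)\leq\Phi(\x)$ for every finite configuration $\x$.
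\end{enumerate}
For example, $\mathcal{E}-n(n-1)$ is a local energy of range $1$, and so is the number of distinct opinions. By M\"obius inversion, (E1) holds for any sum over the agents of an invariant function of what the agent sees within distance $r/2$. We assume no continuity, and no bound on the number of agents that interact.

Let $\osc_n\Phi$ be the supremum minus the infimum of $\Phi$ over $n$-agent configurations. Let $\delta_n(\Phi)$ be the infimum of its decrements at regular times of $n$-agent trajectories. The energy argument gives
\[
T_d(n)\leq n-1+B_n(\Phi),\qquad B_n(\Phi)=\frac{\osc_n\Phi}{\delta_n(\Phi)},
\]
where $B_n(\Phi)=\infty$ if $\delta_n(\Phi)=0$. The bound of \cite{YG26} forces $B_n(\Phi)=\Omega(n^3)$. We gain a factor $n/r$ on this.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,n_0>0$ with the following property. Let $d\geq2$, $r\geq 1$ and $n\geq n_0$, and let $\Phi$ be a local energy of range $r$ in $\mathbb{R}^d$. Then there are an $n$-agent trajectory and a time $t\geq cn^3$ such that $0,\dots,t-1$ are all regular and
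\[
\Phi(\x_0)-\Phi(\x_t)\leq C\,\frac rn\,\osc_n\Phi .
\]
In particular, $B_n(\Phi)\geq (c/C)\,n^4/r$.
\end{theorem}

As the constants are absolute, it does not help to choose a different $\Phi$ for each $n$. Nor does it help to average the decrement over as many as $cn^3$ consecutive regular steps. The condition $d\geq2$ is necessary, since the argument of \cite{BBCN13} for the line can be put in local form.

\begin{theorem}\label{thm:line}
For $d=1$ there is a local energy of range $5$ with $B_n(\Phi)=O(n^3)$.
\end{theorem}

For fixed $r\geq5$, the best bound that a local energy of range $r$ can give is therefore $\Theta(n^3)$ for $d=1$ and $\Theta(n^4)$ for every $d\geq2$.

The proof of Theorem \ref{thm:main} has three parts. First, by comparing periodic planar networks, we show that on long evenly spaced chains every local energy agrees with a small multiple of $\mathcal{E}$, up to terms that do not depend on the spacing and a boundary error. Second, we take a dumbbell which runs for $\Omega(n^3)$ steps while only its middle part is used up. Third, we show that a long chain can pull this part back into shape at a cost of $O(r/n)\osc_n\Phi$. The dumbbell can then be rerun indefinitely, so an average run cannot lower $\Phi$ by more than this cost.

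Our dumbbell is a variant of that of Ye and Goel. The tensions, the three-node cells, the use of a buffer, and the argument that the cells close in order all appear in \cite{YG26}. We analyse it from the beginning because we must be able to restart it. For an earlier non-existence result for Lyapunov functions, concerning quadratic forms and linear consensus algorithms, see \cite{OT08}.

\section{Proof of Theorem 1.1}

By restricting $\Phi$ to a plane, we may take $d=2$. Put $M=\osc_n\Phi$ and $\rho=M/n$. We assume that $0<M<\infty$ and that $r\leq c_0n$ for a small constant $c_0$. In the other cases the theorem only asks for $cn^3$ consecutive regular steps, which Proposition \ref{prop:run} provides. Subtracting an affine function of the number of agents, we may assume that $\varphi$ vanishes on the empty set and on singletons. The letters $c,C$ denote positive absolute constants that may change from line to line.

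\subsection*{Cutting and gluing}
A \emph{node} of \emph{weight} $w$ is a group of $w$ agents with the same opinion. Multiplying all weights by a common factor does not affect the dynamics. We also use configurations that are periodic under a lattice of rank one or two. For these, $\Phi$ denotes the energy per period, that is, the sum in (E1) with one set $S$ from each orbit of the lattice.

A \emph{tie} is a pair of nodes at distance exactly $1$. A graph $G$ on the nodes is \emph{admissible} if it contains all pairs at distance less than $1$, including loops, and none at distance greater than $1$. We write $P_G$ for the averaging step along $G$. Since $\Phi$ may be discontinuous, we work with
\[
\Phi_*(\x)=\lim_{\eta\to0}\ \inf_{\y}\Phi(\y),
\]
where $\y$ ranges over the configurations obtained by moving each node of $\x$ by at most $\eta$, periodically if $\x$ is periodic. This function is isometry invariant and lower semicontinuous. All configurations below have at most $n$ agents in any disc of radius $3r$. By part (a) below and M\"obius inversion, $\Phi_*$ is finite on them.

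\begin{proposition}\label{prop:glue}
\textup{(a)} If $\x$ has $k\leq n$ agents, then $|\Phi(\x)|\leq2\rho k$.

\textup{(b)} Let the nodes of $\x$ be divided into finite \emph{pieces} and single nodes called \emph{joints}. Suppose that the discs of radius $3r$ around the joints are disjoint and contain at most $k\leq n$ agents each. Suppose also that every set of nodes of diameter at most $2r$ lies in a piece or in one of the discs. Then $\Phi_*(\x)$ differs from the sum of $\Phi_*$ over the pieces by at most $4\rho k$ per joint. If $\x$ is periodic, pieces and joints are counted per period.

\textup{(c)} Every periodic $\x$ has an admissible periodic graph $G$ such that $\Phi_*(P_G\x)\leq\Phi_*(\x)$.
\end{proposition}
\begin{proof}
(a) As $\Phi$ vanishes on $n$ widely separated agents, $|\Phi|\leq M$ on all $n$-agent configurations. Apply this to $\lfloor n/k\rfloor$ distant copies of $\x$, padded with distant single agents.

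(b) For $\y$ close to $\x$, the difference between $\Phi(\y)$ and the sum of $\Phi$ over its pieces is the sum of $\varphi$ over the sets that lie in no piece. Let $\mathbf z$ consist of the agents of $\y$ that come from one disc. The sets in this disc contribute $\Phi(\mathbf z)-\sum_p\Phi(\mathbf z\cap p)$, where $p$ runs over the pieces. By (a), this is at most $4\rho k$ in absolute value. Now take infima, noting that the pieces can be perturbed independently.

(c) Let $\y$ be periodic, and apply (E2) to a block of $K$, or $K\times K$, periods of $\y$. Before and after the step, the local patterns near the boundary of the block belong to a finite list independent of $K$. Dividing by the number of periods and letting $K\to\infty$ gives $\Phi(H\y)\leq\Phi(\y)$. Now let $\y\to\x$ with $\Phi(\y)\to\Phi_*(\x)$, along a sequence with a constant communication graph $G$. Then $G$ is admissible for $\x$, and $H\y\to P_G\x$.
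\end{proof}

Iterating (c) gives a trajectory in which ties are resolved in some way. If it converges to $\x_\infty$ up to translations, then
\begin{equation}\label{eq:limit}
\Phi_*(\x_\infty)\leq\Phi_*(\x_0).
\end{equation}

\subsection*{Tensions}
Consider collinear nodes $x_1<\dots<x_L$ with weights $w_i$. Fix a connected graph with loops in which the neighbourhoods are intervals with non-decreasing endpoints. Put $S_i=\sum_{j\sim i}w_j$, $\pi_i=w_iS_i$ and $\mu_k=\pi_1+\dots+\pi_k$. The averaging matrix $P(i,j)=w_j1_{i\sim j}/S_i$ is reversible with respect to $\pi$. The \emph{tension} at the \emph{cut} $k$, between nodes $k$ and $k+1$, is
\[
T(k)=\sum_{i\leq k<j,\ i\sim j}w_iw_j(x_j-x_i),\qquad T(0)=T(L)=0.
\]
Node $i$ moves by $v_i=(T(i)-T(i-1))/\pi_i$. The tensions determine the positions up to translation.

\begin{proposition}\label{prop:R}
An averaging step along a fixed graph maps $T$ to $RT$, where $R$ is a stochastic matrix on $\{0,\dots,L\}$ with $R\mu=\mu$. For $0<j<L$,
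\begin{equation}\label{eq:dual}
R^t(k,j)=P^t(j,[1,k])-P^t(j+1,[1,k]).
\end{equation}
On tension vectors, $R$ is self-adjoint for the inner product $\langle T,T'\rangle=\sum_kT(k)(x'_{k+1}-x'_k)$, where $x'$ are positions with tensions $T'$.
\end{proposition}
\begin{proof}
The velocities evolve by $v\mapsto Pv$. By reversibility, the tension at $k$ after $t$ steps is therefore $\sum_i(T(i)-T(i-1))P^t(i,[1,k])$. Summation by parts gives \eqref{eq:dual}. Define $R(k,0)$ and $R(k,L)$ by the same formula, with $P(0,[1,k])=1$ and $P(L+1,[1,k])=0$. Then the rows of $R$ sum to $1$. Its entries are non-negative because $P(j,[1,k])$ is non-increasing in $j$. Also $R\mu(k)=\sum_j\pi_jP(j,[1,k])=\mu_k$. Finally, the inner product equals $\sum_{i<j,\,i\sim j}w_iw_j(x_j-x_i)(x'_j-x'_i)$, for which $P$ is self-adjoint.
\end{proof}

The rule $T\mapsto RT$ is local, so it holds for periodic chains too. If only one edge crosses the cut $k$, then $R(k,k-1)=w_{k+1}/S_k$, $R(k,k+1)=w_k/S_{k+1}$, and the remaining mass is at $k$.

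We will often use chains in which nodes of weight $1$ alternate with nodes of weight $8$ or $12$, and each weight $12$ occurs in a pattern $8,1,12,1,8$. The triple $1,12,1$ is a \emph{cell}. The graph is the path, together with the edges between the two ends of some cells. These cells are \emph{closed}, and the others \emph{open}. If a cell has length $D$ and tensions $T_1,T_2$, then
\begin{equation}\label{eq:cell}
T_1+T_2=12D\ \text{ if it is open},\qquad T_1+T_2=14D\ \text{ if it is closed}.
\end{equation}
Closing a cell adds $D$ to both tensions.

Suppose that all tensions lie in $[5.5,7.5]$. Then the gaps beside a node of weight $8$ lie in $[11/16,15/16]$. The gaps in a cell are at most $5/8$, and at least $(13\cdot5.5-7.5)/168>3/8$. Hence:
\begin{equation}\label{eq:safe}
\parbox{0.8\textwidth}{\itshape consecutive nodes are at distance less than $1$, and all other pairs, except possibly the two ends of a cell, are at distance greater than $1$.}
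\end{equation}

\subsection*{The energy of a rope}
Let $I=(1/\sqrt2,1)$. For $g\in I$ and even $N$, the \emph{rope} $Y(w,g,N)$ consists of $N-1$ collinear nodes at spacing $g$, with weights $w,8w,w,\dots,8w,w$. Let $W=\lfloor cn/r\rfloor$, with $c$ so small that Proposition \ref{prop:glue} applies throughout the next proof.

\begin{proposition}\label{prop:rope}
There are numbers $a_w$ and $b$, with $|b|\leq C\rho r/n$, such that
\[
\left|\Phi_*(Y(w,g,N))-N(a_w+bw^2g^2)\right|\leq C\rho rw
\]
for all integers $6\leq w\leq W$, all $g\in I$ and all even $N\geq10r$.
\end{proposition}
\begin{proof}
Two ropes and a joint of weight $8w$ form a longer rope. By Proposition \ref{prop:glue}(b), $\Phi_*(Y(w,g,N))$ is thus additive in $N$ up to an error $C\rho rw$. By Fekete's lemma, it is within $C\rho rw$ of $NF_w(g)$ for some $F_w(g)$. Taking $N$ of order $r$ and using Proposition \ref{prop:glue}(a), we get
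\begin{equation}\label{eq:Fbound}
|F_w(g)|\leq C\rho w.
\end{equation}

Next, let $w'\in\{w,w+1\}$ and $g,g'\in I$ satisfy $w^2g=w'^2g'$. Form a periodic chain in which $Y(w,g+s,N)$ and $Y(w',g'-s,N)$ alternate, separated by joints of weight $8w$. Give the edges at the joints tension $8w^2g$. The period does not depend on $s$, and for $s=0$ the chain is stationary. Since $R$ is stochastic, all gaps remain in $I$ if $|s|$ is small, uniformly in $N$. If $w'=w$, it suffices that $g\pm s\in I$. So the graph never changes, and the chain converges to a translate of the one with $s=0$. Apply \eqref{eq:limit} and Proposition \ref{prop:glue}(b), divide by $N$, and let $N\to\infty$. This gives
\begin{equation}\label{eq:series}
F_w(g+s)+F_{w'}(g'-s)\geq F_w(g)+F_{w'}(g').
\end{equation}
With $w'=w$, we see that the bounded function $F_w$ is midpoint convex, and hence convex.

We now use the second dimension. Let $e_1+e_2+e_3=0$, where $\|e_i\|\in I$. These vectors are the sides of an acute triangle, so the angles between them are obtuse. Place a joint of weight $8w$ at each point of the lattice generated by $N(e_1-e_2)$ and $N(e_1-e_3)$. Given a small $s\in\mathbb{R}^2$, run three ropes from each of these joints, with steps $e_1+s$, $e_2+s$ and $e_3+s$. After $N$ steps, the ropes meet in threes at further joints of weight $8w$. The result is a honeycomb, whose communication graph joins only consecutive nodes. For $s=0$ it is stationary.

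Relative to the stationary honeycomb, the $j$th node along each side is displaced by $y_j=js$, for $0\leq j\leq N$. While the graph is unchanged, the displacement remains the same on all sides, and is updated by
\[
y_j\mapsto y_j+p_j(y_{j+1}-y_j)-q_j(y_j-y_{j-1}).
\]
Here $p_0=q_N=3/11$ and $q_0=p_N=0$, while $p_j=q_j\in\{8/17,1/10\}$ otherwise. The differences $z_j=y_{j+1}-y_j$ are updated by
\[
z_j\mapsto q_jz_{j-1}+(1-p_j-q_{j+1})z_j+p_{j+1}z_{j+1}.
\]
The coefficients are non-negative with sum at most $1$, so $\|z_j\|\leq\|s\|$ at all times. Hence, if $\|s\|$ is small, uniformly in $N$, the graph never changes and the honeycomb converges to a translate of the stationary one. As before,
\[
\sum_{i=1}^3F_w(\|e_i+s\|)\geq\sum_{i=1}^3F_w(\|e_i\|).
\]
If $F_w$ is differentiable at the three lengths, then $\sum_iF_w'(\|e_i\|)\,e_i/\|e_i\|=0$. The only linear relation among the $e_i$ is that their sum vanishes, so the three ratios $F_w'(\|e_i\|)/\|e_i\|$ agree. Any two numbers in $I$ are side lengths of such a triangle, which we may take isosceles. Thus $F_w'(g)/g$ is constant wherever it is defined, and $F_w(g)=a_w+b_ww^2g^2$.

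Since $(7/6)^2<\sqrt2$, we can use \eqref{eq:series} with $w'=w+1$ whenever $6\leq w<W$. Differentiating at $s=0$ gives $b_w=b_{w+1}$. Call the common value $b$. Then \eqref{eq:Fbound} with $w=W$ yields $|b|\leq C\rho/W$.
\end{proof}

\subsection*{A dumbbell that can be restarted}
This part does not involve $\Phi$. We will choose a small $\varepsilon>0$, a large integer $B$ and a large power of two $\beta$, in this order. Until this is done, $c$ and $C$ are independent of them. Let $m$ be large in terms of all three, and put $h=\lfloor\varepsilon m\rfloor$ and $q=\lfloor h/10\rfloor$.

A \emph{spring} consists of $2q+1$ cells, separated by single nodes of weight $8$. The \emph{dumbbell} is a mirror symmetric chain with a spring in the middle. To the left of the spring, the weights are
\[
m,\ \frac6\beta,\ \ \underbrace{\beta,\ \frac{16}\beta,\ \frac\beta2,\ \frac{32}\beta,\ \dots,\ 16,\ 1}_{\text{taper}},\ \ \underbrace{8,\ 1,\ \dots,\ 8,\ 1}_{Bm\text{ pairs}},\ \ 8.
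\]
The last node in this list and its mirror image are the joints. In the taper, the products of consecutive weights alternate between $16$ and $8$. To get actual agents, we multiply all weights by $\beta$, but we compute tensions without this factor. The graph is the path together with a symmetric set of closed cells. The central cell is always open.

We measure distances along the chain in \emph{places}, that is, by counting nodes or cuts. The \emph{core} is the part within $m$ places of the centre. The spring and the cuts beside the joints are within $h/2$ places of the centre. A \emph{block} is the pair of cuts beside a node of weight $8$ or $12$ in the core. We identify it with its indicator function.

\begin{proposition}\label{prop:walk}
Let $1\leq s\leq m/2$. Let the block $\chi$ and the cuts $k,k'$ be within $m/4$ places of the centre.
\begin{enumerate}
\item[(a)] The Markov chain $R$, started at $k$, moves $s$ places within $t$ steps with probability at most $Ct/s^2$.
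\item[(b)] If $t\geq s^2$ and $0\leq f\leq1$, then $|R^tf(k)-R^tf(k')|\leq C|k-k'|/s$.
\item[(c)] For any cut $l$, we have $R^t\chi(l)\leq C/s$ if $t\geq s^2$ or if $l$ is more than $s+4$ places from $\chi$.
\item[(d)] If $k$ is a cut next to $\chi$, then $R^t\chi(k)\geq c/\sqrt t$ for $1\leq t\leq cm^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
In the core, both $P$ and $R$ jump at most two places, and make each of the jumps $-1,0,1$ with probability at least $c$. For $R$, the only case not covered above is a closed cell. The row of its left cut has the entries $\frac{13}{22},\frac{26}{77},\frac2{77},\frac1{22}$ for the jumps $-1,0,1,2$, and the right cut is symmetric. Both chains have a function $\eta$ which is harmonic in the core, with increments in $[c,C]$ there. For $R$ it is $\mu$. For $P$ it is the vector of positions at which all tensions equal $1$. The second moment of the stopped martingale $\eta(X_t)$ gives (a).

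We next use a standard coupling. Run independent copies $X,X'$ of either chain from $k$ and $k'$, where $0<|k-k'|\leq s$. Stop at the first time $\sigma$ when they meet or one of them has moved $s$ places. The martingale $U=\eta(X)-\eta(X')$ has bounded increments, of conditional variance at least $c$. Moreover, $|U|$ has zero drift unless the copies are within four places of each other. Each such occasion is followed by $\sigma$ within two steps with probability at least $c$, so their expected number is at most $C$. Therefore $\mathbb{E}|U_\sigma|\leq C|k-k'|$, and
\[
c\,\mathbb{E}\sigma\leq\mathbb{E}U_\sigma^2\leq Cs|k-k'|.
\]
The probability that $\sigma>s^2$, or that a copy has moved $s$ places at time $\sigma$, is at most $C\,\mathbb{E}\sigma/s^2\leq C|k-k'|/s$. Letting the copies move together once they meet, we get (b). If $\chi$ surrounds node $i$, then \eqref{eq:dual} gives $R^t\chi(l)=P^t(i-1,[1,l])-P^t(i+1,[1,l])$. So the coupling for $P$ gives (c).

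For (d), note that $\langle\chi,T\rangle$ is the sum of $T$ over the two cuts of $\chi$, multiplied by $1/8$, $1/12$ or $1/14$. Let $\psi$ be the sum of the blocks within $C\sqrt t$ places of $\chi$. By (a), we can choose $C$ so that $R^t\psi\geq1/2$ on $\chi$. By self-adjointness and the Cauchy-Schwarz inequality,
\[
\langle\chi,R^{2t}\chi\rangle\geq\frac{\langle\chi,R^t\psi\rangle^2}{\langle\psi,\psi\rangle}\geq\frac c{\sqrt t}.
\]
Thus $R^{2t}\chi\geq c/\sqrt t$ on one of the cuts of $\chi$. The chain goes from $k$ to that cut in exactly two steps, and also in exactly three steps, with probability at least $c$. This proves (d) for $t\geq4$, and smaller $t$ are immediate.
\end{proof}

Let $\mu^*$ be the sum of $\pi_i$ over the nodes to the left of the central node, when all cells but the central one are closed. For the current graph, put $\Theta(k)=6\mu_k/\mu^*$ on the left half, and extend $\Theta$ symmetrically. Each of the $Bm$ pairs contributes $97$ to $\mu^*$. Each closed cell, together with a node of weight $8$, contributes $292$. It follows that $m^2\leq\mu_1\leq\mu^*\leq m^2+400Bm$ and $\mu^*-\mu_2\geq97Bm$. Hence
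\begin{equation}\label{eq:theta}
6\left(1-\frac{400B}m\right)\leq\Theta(k)\leq6\quad(0<k<L),\qquad\Theta(2)\leq6-\frac{500B}m .
\end{equation}
Moreover, $\Theta\geq6-C/m$ within $2h$ places of the centre.

Put $Z=T-\Theta$, and let $\chi_0$ be the central block. Since $R\mu=\mu$, a step along a fixed graph maps $Z$ to $RZ-(72/\mu^*)\chi_0$. Summing Proposition \ref{prop:walk}(c) over time, we get
\begin{equation}\label{eq:Z}
R^tZ_0-C/m\leq Z_t\leq R^tZ_0,
\end{equation}
where the lower bound holds for $t\leq m^2$ and the upper bound for all $t$.

Let $J$ be the set of cuts within $2h$ places of the centre. Suppose that the closed cells are the outermost $j$ cells on each side, where $0\leq j\leq q$. Let $\chi$ be the sum of the blocks of the two innermost closed cells, or of the two joints if $j=0$. We say that the dumbbell is \emph{in state $j$} if its graph is the communication graph, $T>6$ at all cuts between the two blocks of $\chi$, and
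\begin{equation}\label{eq:state}
\tfrac12\chi\leq Z\leq\chi+\frac Bm-\frac B{2m}1_J.
\end{equation}

\begin{proposition}\label{prop:run}
The constants $\varepsilon,B,\beta$ can be chosen so that, for large $m$ and $j<q$, a dumbbell in state $j$ keeps its graph for at least $cm^2$ steps and then enters state $j+1$. No nodes merge in this time. The only possible ties are between the ends of the cells that close, at the moment of closing.
\end{proposition}
\begin{proof}
Call the outermost open cell on each side the \emph{front}. Let $T_t=R^tT_0$ be the evolution along the initial graph, and let $t_*$ be the first time at which the front has length at most $1$. This is finite, since $T_t\to0$. We estimate $T_t$ for $t\leq t_*$, and then check that the graph is correct.

\emph{Lower bound.} We claim that $T_t>6$ at all cuts between the middle nodes of the two fronts; compare \cite[Lemma 5.2]{YG26}. Let $T_1,T_2,T_3$ be the tensions at the two cuts of the left front and at the following cut. Before time $t_*$ we have $T_1+T_2>12$. By induction, the next value of $T_2$ is
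\[
\tfrac1{14}(T_1+T_2)+\tfrac4{14}T_2+\tfrac8{14}T_3>6.
\]
The cuts further in only average values above $6$, so the claim holds. In particular $Z_t\geq0$ on $\chi_0$. Elsewhere $Z_{t+1}=RZ_t$, so $Z_t\geq0$ everywhere.

\emph{Waiting time.} Let $k$ be the first cut to the right of the left block of $\chi$. By \eqref{eq:Z}, \eqref{eq:state} and Proposition \ref{prop:walk}(d), there is an absolute constant $c_1\in(0,1/2)$ such that
\[
T_t(k)\geq6-C/m+c/\sqrt t>6\qquad(1\leq t\leq c_1m^2).
\]
From $k$ to its mirror image, $R$ only jumps to neighbouring cuts. All these tensions therefore stay above $6$, and $t_*>c_1m^2$.

\emph{Upper bound.} We have $Z_t\leq B/m+\psi_t$, where $\psi_t=R^t(\chi-\frac B{2m}1_J)$. Let $t_1=\lfloor\gamma h^2\rfloor$. By Proposition \ref{prop:walk}(a), we can fix an absolute $\gamma>0$ such that $R^t1_J\geq1/2$ within $h$ places of the centre for $t\leq t_1$. By Proposition \ref{prop:walk}(c), we have $R^t\chi\leq C/h$ in two cases:
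\begin{itemize}
\item at the two cuts exactly $h$ places from the centre, for all $t\leq t_1$;
\item at all cuts between them, for $t=t_1$.
\end{itemize}
In both cases $\psi_t\leq C/h-B/(4m)\leq0$, provided that $B\geq C/\varepsilon$. The chain $R$ cannot jump over these two cuts, and $\psi_0\leq0$ outside them. Hence $\psi_t\leq0$ outside them for $t\leq t_1$. So $\psi_{t_1}\leq0$ everywhere, and this persists. We conclude that $Z_t\leq B/m$ at all times beyond $h$ places from the centre, and everywhere once $t\geq t_1$.

\emph{The graph.} Since $R\chi\leq1-c$, we have $6-o(1)\leq T_t<7$ for $1\leq t\leq t_*$. By \eqref{eq:cell}, the closed cells have length less than $1$. By the lower bound, the open cells other than the fronts have length greater than $1$. The remaining pairs between the two tapers are covered by \eqref{eq:safe}. In the tapers, the gaps alternate between $3/8+o(1)$ and $3/4+o(1)$, so only consecutive nodes see each other. The first two gaps of the dumbbell are $\beta T_t(1)/(6m)$ and $T_t(2)/6$. By \eqref{eq:theta} and the upper bound, each is less than $1$. Their sum is at least
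\[
(1-400B/m)(1+\beta/m),
\]
which exceeds $1$ for large $m$ if we take $\beta>400B$. The second gap is $1-o(1)$, so the second and third gaps also have sum greater than $1$. Thus the first change in the communication graph is that the fronts close at time $t_*$.

\emph{The new state.} Let $t_2=\lfloor c_1m^2/2\rfloor$, and take $\varepsilon$ so small that $t_1\leq t_2$. Then $f=Z_{t_*-t_2}$ satisfies $0\leq f\leq B/m$. At time $t_*$, before the new edges are added, the outer cut $k_0$ of the front has tension at most $6$. So $Z_{t_*}(k_0)\leq C/m$. For $k\in J$, \eqref{eq:Z} and Proposition \ref{prop:walk}(b) give
\[
Z_{t_*}(k)\leq R^{t_2}f(k)\leq R^{t_2}f(k_0)+\frac{C\varepsilon B}m\leq\frac{C+C\varepsilon B}m\leq\frac B{2m},
\]
if we take $\varepsilon$ small and then $B$ large. Outside $J$ we know that $Z_{t_*}\leq B/m$. Closing the fronts adds a number in $[1-C/m,1]$ to the tensions on their blocks, which then exceed $6.5$. It changes $\Theta$ only on and between these blocks, and only upwards. There we have $T>6\geq\Theta$. Hence \eqref{eq:state} holds for the new blocks, and the dumbbell is in state $j+1$.
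\end{proof}

From now on $\varepsilon$, $B$ and $\beta$ are fixed absolute constants. A \emph{run} is the evolution from state $0$ to state $q$. It consists of at least $cm^3$ regular steps.

A dumbbell in state $q$ can be \emph{reset} as follows. Open all cells, put tension $7$ on the blocks of the joints, and put a constant tension $\tau\in(6,6+1/m)$ between these blocks. Keep all other tensions, so that the two parts outside the joints are only translated. The function $\Theta$ is unchanged on these parts. On and between the two blocks, $0\leq Z-\chi\leq C/m$, and we may assume that $C\leq B/2$. So \eqref{eq:state} holds. The graph is correct by the check made above, and the result is in state $0$. For a first dumbbell in state $0$, do the same with $T=\Theta$ on the outer parts.

We can always choose $\tau$ so that the next run has no ties. Indeed, for a fixed sequence of graphs, every tension is an affine function of $\tau$. Its slope is non-negative, and is positive inside the spring. This is true initially, and is preserved both by $R$ and by closing a cell. By \eqref{eq:cell}, ties thus exclude only countably many values of $\tau$.

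\subsection*{Reopening the cells}
When we evaluate $\Phi_*$ below, all weights are multiplied by $\beta$. We take $c_0$ so small that $\beta\leq W$.

\begin{proposition}\label{prop:reopen}
Let $2r\leq q\leq n$. Let $\y$ be a spring with any set of closed cells and with tensions in $[5.5,7.5]$. Let $\y_\tau$ be the spring with all cells open and constant tension $\tau\in(6,7)$. Then
\[
\Phi_*(\y_\tau)\leq\Phi_*(\y)+C\rho r.
\]
\end{proposition}
\begin{proof}
Form a periodic chain in which $\y$ alternates with a rope of weights $1,8,\dots,1$, separated by joints of weight $8$. Give the rope and the edges at the joints tension $7.5$. Take the rope parameter $N$ to be at least $16(8q+4)$, where $8q+4$ is the number of gaps between the joints at the two ends of $\y$. Follow the trajectory provided by Proposition \ref{prop:glue}(c).

All tensions stay in $[5.5,7.5]$. Indeed, averaging preserves this range, and by \eqref{eq:safe} the graph can only change by cells opening or closing. A cell closes only if $D\leq1$, and then \eqref{eq:cell} shows that $T_1$ rises to $13D-T_2\leq7.5$. It opens only if $D\geq1$, and then $T_1$ falls to $13D-T_2\geq5.5$. The same holds for $T_2$.

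The velocities tend to zero by the usual energy argument \cite{RMF08}. Namely, consider the sum of $w_iw_j((x_i-x_j)^2-1)$ over the edges in a period, loops excluded. It is bounded below, and does not increase when we pass to an admissible graph. An averaging step lowers it by
\[
\sum_{\text{edges}}w_iw_j(v_i+v_j)^2+2\sum_iw_i^2v_i^2.
\]
Thus $v\to0$, and so $\max T-\min T\to0$.

The length of the period is $\sum_k\ell_kT(k)$. Here $\ell_k$ is $1/12$ in an open cell, $1/14$ in a closed cell, and $1/8$ elsewhere. Let $\tau'$ be the constant tension that gives this length when all cells are open. By the choice of $N$, we have $\tau'\geq7.5\cdot16/17>7$. Since $\max T\geq\tau'$ at all times, eventually $\min T>7$. From then on all cells are open, by \eqref{eq:cell}. So $T\to\tau'\leq7.5$, and the spring converges to $\y_{\tau'}$.

The period is fixed, so the spacing of the rope has changed by at most $Cq/N$. By \eqref{eq:limit} and Propositions \ref{prop:glue}(b) and \ref{prop:rope},
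\[
\Phi_*(\y_{\tau'})\leq\Phi_*(\y)+C|b|q+C\rho r\leq\Phi_*(\y)+C\rho r.
\]

Now repeat the construction with $\y_{\tau'}$ in place of $\y$, and with a tension $\tau''\in(6,\tau)$ in the rope and at the joints. If $N$ is large enough, we can choose $\tau''$ so that the period corresponds to the constant tension $\tau$. All tensions stay in $[\tau'',\tau']$, so no cell closes, and the spring converges to $\y_\tau$. The same estimate gives $\Phi_*(\y_\tau)\leq\Phi_*(\y_{\tau'})+C\rho r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $m$ be the largest integer for which the dumbbell has at most $n$ agents. Then $m\geq cn$, and $q\geq2r$ if $c_0$ is small. We make the number of agents exactly $n$ by adding distant isolated agents, which do not affect $\Phi$. Every run lasts at least $c_2n^3$ steps, for an absolute $c_2>0$. Let $\Delta$ be the infimum of $\Phi(\x_0)-\Phi(\x_t)$ over all $n$-agent trajectories and all $t\geq c_2n^3$ such that $0,\dots,t-1$ are regular. It suffices to show that $\Delta\leq C\rho r$.

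Consider a run without ties, from $\x$ to $\x'$. Every sufficiently small perturbation of the nodes of $\x$ follows the same sequence of graphs, has no merges, and ends close to $\x'$. Hence
\[
\Phi_*(\x')\leq\Phi_*(\x)-\Delta.
\]
Reset $\x'$ to a dumbbell $\x''$ whose run again has no ties. Both $\x'$ and $\x''$ consist of two outer pieces, two joints and a spring, and their outer pieces agree up to translation. By Propositions \ref{prop:glue}(b) and \ref{prop:reopen},
\[
\Phi_*(\x'')\leq\Phi_*(\x')+C\rho r\leq\Phi_*(\x)-\Delta+C\rho r.
\]
This can be repeated indefinitely, while $|\Phi_*|\leq M$ on all these configurations. Therefore $\Delta\leq C\rho r$.
\end{proof}

\section{Proof of Theorem 1.2}

For a configuration on the line, let $\Lambda(\x)$ be the length of the union of the intervals $[\x(i)-\frac12,\x(i)+\frac12]$. Let $K(\x)$ be the number of components of the communication graph. Put
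\[
\Phi(\x)=\Lambda(\x)+\Lambda(H\x)-K(\x).
\]
Both $\Lambda(\x)$ and $\Lambda(H\x)$ are integrals over $y\in\mathbb{R}$ of a function of the opinions in $[y-\frac52,y+\frac52]$. Also, $K$ counts the distinct opinions $y$ for which $(y,y+1]$ contains no opinion. So (E1) holds with $r=5$, by M\"obius inversion. Clearly $\osc_n\Phi\leq3n$.

The dynamics preserve the order of the agents, and each component stays within its convex hull. Hence $K$ does not decrease and $\Lambda$ does not increase, which gives (E2). Moreover, $\Lambda$ drops by at least the distance moved by the leftmost agent of any component.

It remains to bound the decrement, which we do as in \cite{BBCN13}. At a regular time, let $a<b$ be the two smallest opinions of a component with more than one opinion, and let $a',b'$ be their next values. As they do not merge, $b$ sees an opinion beyond $a+1$. So $b'\geq a+1/n$. There are three cases.
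\begin{itemize}
\item If $a'\geq a+1/(2n)$, then $\Lambda$ drops by at least $1/(2n)$.
\item If $b'-a'>1$, then $K$ increases.
\item Otherwise $1/(2n)<b'-a'\leq1$. Then $a'$ moves by at least $1/(2n^2)$ in the following step, and $\Lambda\circ H$ drops by at least this amount.
\end{itemize}
Thus $\delta_n(\Phi)\geq1/(2n^2)$, and $B_n(\Phi)\leq6n^3$. \qed

\begin{remark}
The second dimension entered the proof of Theorem \ref{thm:main} only through the honeycomb. It forces the cost of stretching a rope to be proportional to its tension, whereas for $\Lambda$ this cost is the same at all tensions. Theorem \ref{thm:main} gives no new lower bound on $T_d(n)$ itself. It shows that a bound $O(n^{4-\alpha})$ for $d\geq2$, obtained from the quotient $B_n$ of a local energy, requires range $\Omega(n^\alpha)$. In particular, the cubic bound conjectured in \cite{YG26} would require a range of order $n$, which is the largest possible diameter of a component. The theorem does not cover functions that are monotone only for a bounded number of agents, since we applied (E2) to arbitrarily long ropes.
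\end{remark}

\begin{thebibliography}{99}

\bibitem{BBCN13} A. Bhattacharyya, M. Braverman, B. Chazelle and H. L. Nguyen, \emph{On the convergence of the Hegselmann-Krause system}, Proc. 4th Innovations in Theoretical Computer Science Conference (2013), 61--66.

\bibitem{EB15} S. R. Etesami and T. Ba\c{s}ar, \emph{Game-theoretic analysis of the Hegselmann-Krause model for opinion dynamics in finite dimensions}, IEEE Trans. Automat. Control \textbf{60} (2015); arXiv:1412.6546.

\bibitem{HK02} R. Hegselmann and U. Krause, \emph{Opinion dynamics and bounded confidence: models, analysis and simulation}, J. Artificial Societies and Social Simulation \textbf{5} (2002), no. 3.

\bibitem{K97} U. Krause, \emph{Soziale Dynamiken mit vielen Interakteuren, eine Problemskizze}, in: Modellierung und Simulation von Dynamiken mit vielen interagierenden Akteuren, Universit\"at Bremen, 1997.

\bibitem{M16} A. Martinsson, \emph{An improved energy argument for the Hegselmann-Krause model}, J. Difference Equ. Appl. \textbf{22} (2016); arXiv:1501.02183.

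\bibitem{MT12} S. Mohajer and B. Touri, \emph{On convergence rate of scalar Hegselmann-Krause dynamics}, arXiv:1211.4189.

\bibitem{OT08} A. Olshevsky and J. N. Tsitsiklis, \emph{On the nonexistence of quadratic Lyapunov functions for consensus algorithms}, IEEE Trans. Automat. Control \textbf{53} (2008); arXiv:0706.2876.

\bibitem{RMF08} M. Roozbehani, A. Megretski and E. Frazzoli, \emph{Lyapunov analysis of quadratically symmetric neighborhood consensus algorithms}, Proc. IEEE Conference on Decision and Control (2008), 2252--2257.

\bibitem{WH15} E. Wedin and P. Hegarty, \emph{A quadratic lower bound for the convergence rate in the one-dimensional Hegselmann-Krause bounded confidence dynamics}, Discrete Comput. Geom. \textbf{53} (2015); arXiv:1406.0769.

\bibitem{YG26} Q. Ye and A. Goel, \emph{A Hegselmann-Krause chain with cubic freezing time}, arXiv:2612.23998.

\end{thebibliography}

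\end{document}
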